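# The Sample Cost of Negligible Overhead in One-Round Federated Ensemble Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ensemble distillation tries to replace the pooling of client data by short messages and an unlabeled dataset. Its optimality theory assumes that every client has an optimal discriminator. We ask what is possible from finite samples under arbitrary heterogeneity. Our main result is a lower bound for **all** one-round protocols. With $n$ examples per client and $O(\log n)$ clients, error $\varepsilon$ can require $\varepsilon^{-1+o(1)}/\mathrm{polylog}\,n$ bits per client, which is essentially the cost of uploading a raw training set. This holds although the labels are noiseless, the pooled input distribution is known exactly, and a model is described by $O(\log(n/\varepsilon))$ bits. We also show that the barrier disappears with exponentially many samples: $K$ clients can then learn any class of VC dimension $d$ in one round with $O(d\log^2(K/\varepsilon))$ bits each. Thus negligible communication overhead is always attainable in one round, but in the worst case only with exponentially many samples.

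## 1. Introduction

In federated learning (FL), clients train a common model without pooling their data. When their distributions differ, a central difficulty is to decide which client to trust on which input. Federated ensemble distillation (Lin et al., 2020) approaches this with an unlabeled dataset. The server labels it by a weighted combination of client predictions and fits a model to the result.

Jang, Park and Lee (2025) gave this approach a theoretical basis. They showed that weighting clients by their local densities gives an ensemble at least as good as the best single model. They also showed that the weights can be read from optimal discriminators, trained separately against a common generator. Their algorithm, FedGO, therefore adds only one small discriminator to each client's upload. This suggests that a single aggregation step could match centralized accuracy with messages about as long as a model.

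A client with finitely many examples cannot learn an optimal discriminator for an arbitrary distribution. That alone is not an obstruction, since the server needs only a good classifier. Some other short summary of the local data might do. The question is therefore:

*Given unlabeled data from the pooled distribution, can arbitrarily heterogeneous clients learn in one round with short messages? If so, how many samples do they need?*

Our contributions are as follows.

- **Without exponentially many samples, no protocol substantially beats uploading data** (Theorem 3.1). The bound allows arbitrary messages, an arbitrary server, shared randomness and exact knowledge of the pooled input distribution. It covers every discriminator, weighting rule and distillation loss. Its exponent of $1/\varepsilon$ is optimal (Proposition 3.2).
- **With exponentially many samples, messages of nearly model size suffice for every VC class** (Theorem 3.3). Nothing is assumed about the client densities. For two clients, polynomially many samples are enough.
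- **Knowing the pooled distribution only up to a constant factor is not enough** (Proposition 3.5). In that case short messages fail for every sample size.

## 2. System Model and Related Work

**Federated Learning.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d\ge1$, with the usual measurability conventions. There are $K\ge2$ clients. Client $k$ has a dataset $S_k$ of $n$ independent examples from a distribution $q_k$ on $\mathcal X\times\{\pm1\}$ with input marginal $p_k$. Put
$$q=\frac1K\sum_kq_k,\qquad p=\frac1K\sum_kp_k,\qquad \mathrm{err}(h)=\Pr_q[h(x)\ne y],\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}(h).$$
An instance is *realizable* if some $h\in\mathcal H$ has zero error. All parties see a public dataset $U$ of $n$ independent unlabeled points from $p$.

In a *one-round protocol with $b$ bits*, where $b\ge1$, each client sends a $b$-bit message computed from $S_k$, $U$, and private and shared randomness. The server then outputs any classifier $\hat h$. Only the client messages are charged. Throughout, $\varepsilon\in(0,1/2)$, and $c,C$ are positive absolute constants that may change from line to line.

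**Federated Ensemble Distillation.** The weights of Jang et al. are $w_k^*=p_k/\sum_ip_i$, the distribution-weighted rule of Mansour, Mohri and Rostamizadeh (2008). Finite-sample guarantees for this rule depend on how well a chosen model approximates the densities or the domain classifier (Hoffman et al., 2018; Cortes et al., 2021). They do not give a vanishing error uniformly over client distributions.

**Communication in Distributed Learning.** Balcan et al. (2012) observed that one round suffices if the clients upload $\tilde O(d/\varepsilon)$ examples in total. They, and Daumé et al. (2012), used boosting to make the dependence on $1/\varepsilon$ logarithmic, with $O(\log(1/\varepsilon))$ rounds. Kane et al. (2019) proved lower bounds for parties that exchange examples. In our model the pooled marginal is public, so the clients' inputs satisfy a known linear constraint. Theorem 3.3 shows that this constraint removes the communication barrier when samples are unlimited. A lower bound must therefore use the limits on samples and on communication together.

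*Table 1. Reaching error $\varepsilon$ in the realizable case.*

| Result | Rounds | Samples per client | Communication |
|---|---|---|---|
| Uploading data | 1 | polynomial | $\tilde O(d/\varepsilon)$ examples in total |
| Boosting | $O(\log\frac1\varepsilon)$ | polynomial | $\tilde O(d)$ examples per round |
| Proposition 3.2 | 1 | polynomial | $\tilde O(Kd/\varepsilon)$ bits per client |
| **Theorem 3.1** (lower bound) | 1 | $n$ | $\varepsilon^{-1+o(1)}/(K\log^{11}n)$ bits per client |
| **Theorem 3.3** | 1 | $d\,e^{O(\sqrt{K/\varepsilon}\,\log K)}$ | $O(d\log^2\frac K\varepsilon)$ bits per client |

**Tools.** We use the following known facts.

- **(F1)** For a binary class of VC dimension $d$, a sample of size $C(d+\log(1/\beta))/\zeta^2$ estimates all means within $\zeta$ with probability at least $1-\beta$ (Talagrand, 1994). Under any distribution, the class has an $\varepsilon$-cover in disagreement probability with at most $(C/\varepsilon)^d$ members (Haussler, 1995).
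- **(F2)** If $G$ has $D$ rows and independent $N(0,1/D)$ entries, then for fixed $v$ and $\alpha\in(0,1)$, $\|Gv\|_2\in(1\pm\alpha)\|v\|_2$ with probability at least $1-2e^{-c\alpha^2D}$. This is the Gaussian form of the Johnson–Lindenstrauss lemma.
- **(F3)** For $N\ge2$ there is $A\subseteq\mathbb Z_N$ with $|A|\ge Ne^{-C\sqrt{\log N}}$ in which $s'+s''=2s$ forces $s'=s''=s$ (Behrend, 1946, applied within $\{1,\dots,\lfloor N/2\rfloor\}$).

Several ideas are also borrowed. The use of information and Hellinger distance follows Bar-Yossef et al. (2004). Andoni et al. (2015) related sketches to Hilbert-space embeddings, and Hosseini et al. (2019) related many-party protocols to linear sketches. Our use of (F3) is in the style of Ruzsa and Szemerédi (1978). The upper bound uses least-squares importance fitting (Kanamori et al., 2009) and an energy argument over growing classes, as in regularity lemmas (Trevisan et al., 2009; Dwork and Tankala, 2025).

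## 3. Results and Proposed Method

Section 3.1 states the bounds, and Section 3.2 describes the protocol with short messages. Complete proofs are in the appendices.

### 3.1 Theoretical Results

#### 3.1.1 A Lower Bound for All One-Round Protocols

**Theorem 3.1.** *Let $n\ge2$ and $K\ge C\log n$. There are a domain $\mathcal X$, a class $\mathcal H$ and a distribution $p$, with $|\mathcal X|,|\mathcal H|\le(n/\varepsilon)^C$, for which the following holds. If a one-round protocol has $\mathbb E\,\mathrm{err}(\hat h)\le\varepsilon$ on every realizable instance with pooled marginal $p$, then*
$$b\ \ge\ \frac{c\,e^{-C\sqrt{\log(1/\varepsilon)}}}{K\varepsilon\,\log^{11}n}.$$
*The protocol may depend on $\mathcal H$ and $p$.*

On this problem, error $O(\varepsilon)$ is reached when each client uploads $\lceil\log(|\mathcal H|/\varepsilon)/(K\varepsilon)\rceil$ examples, of $O(\log(n/\varepsilon))$ bits each. Uploading data is therefore optimal up to a factor $\varepsilon^{-o(1)}\,\mathrm{polylog}\,n$.

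We sketch the proof, which is in Appendix A. The domain consists of blocks. One team of clients sees positive labels on its blocks, and another sees negative labels. The teams meet in one block, which they split according to a parity. Neither team knows which block this is. Two kinds of change to that block are nearly invisible in a team's messages:

1. redistributing mass among team members while keeping its sum fixed;
2. perturbing one client's density by independent random signs.

Writing a parity as a combination of such changes would take too many steps. Instead, a Fourier inequality passes from independent signs to a parity in $O(\log n)$ stages. Each stage uses one more client and incurs only an additive error.

The exponent of $1/\varepsilon$ is also optimal over all VC classes. The following is a direct application of the rejection procedure of Goldwasser et al. (2020).

**Proposition 3.2.** *In the realizable case, expected error $\varepsilon$ is attainable in one round with $n=\mathrm{poly}(d,K,1/\varepsilon)$ and $b=O(Kd\log(Kd/\varepsilon)/\varepsilon)$.*

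#### 3.1.2 Short Messages from Many Samples

The bound of Theorem 3.1 weakens as $\log n$ grows. The next theorem shows that it must.

**Theorem 3.3.** *For every $\mathcal H$ there is a one-round protocol with*
$$b=O\big(d\log^2(K/\varepsilon)\big)\qquad\text{and}\qquad\mathbb E\,\mathrm{err}(\hat h)\le2\,\mathrm{OPT}+\varepsilon$$
*for all client distributions, provided that $n\ge d\exp\big(C\sqrt{K/\varepsilon}\,\log K\big)$. For $K=2$ it suffices that $n\ge C(d+\log(1/\varepsilon))/\varepsilon^6$.*

For comparison, naming one member of an $\varepsilon$-cover takes $O(d\log(1/\varepsilon))$ bits. Substituting into the three bounds gives the following separation.

**Corollary 3.4.** *Fix $\gamma\in(0,1/30)$ and let $K=d=\lceil\varepsilon^{-\gamma}\rceil$. Let $b^*(n)$ be the least message length that suffices for expected error $\varepsilon$ in the realizable case, for every class of VC dimension at most $d$. For all sufficiently small $\varepsilon$,*
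$$\varepsilon^{-1+13\gamma}\le b^*(n)\le\varepsilon^{-1-3\gamma}\qquad\text{if }\ \varepsilon^{-C}\le n\le\exp(c\,\varepsilon^{-\gamma}),$$
$$b^*(n)\le\varepsilon^{-2\gamma}\qquad\text{if }\ n\ge\exp(\varepsilon^{-1/2-\gamma}).$$

With optimal discriminators, a generator only has to cover the support of $p$. For short messages, even a much better generator is insufficient.

**Proposition 3.5.** *Suppose that, in place of $U$, the parties are given a distribution $g$ with $g/2\le p\le2g$. There is a class with $|\mathcal H|\le\varepsilon^{-C}$ on which three clients need $b\ge c\,e^{-C\sqrt{\log(1/\varepsilon)}}/\varepsilon$ for expected error $\varepsilon$ in the realizable case, whatever the value of $n$.*

### 3.2 Proposed Algorithm: Sketched Ensemble Distillation

Client $k$'s term in the ideal ensemble is
$$a_k(x)=w_k^*(x)\,\mathbb E_{q_k}[y\mid x].$$
If the clients knew these terms, they could send linear sketches of them for the server to add. The terms are not learnable in general. We replace them by surrogates that may be far from the $a_k$ individually, but whose sum is close to every accurate hypothesis.

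Let $\mathcal A$ be the convex hull of $\mathcal H\cup(-\mathcal H)$, and let $\|f\|_U^2=\frac1n\sum_{x\in U}f(x)^2$. Set
$$R=\lceil\sqrt{K/\varepsilon}\,\rceil,\qquad\lambda_j=(4K)^j/\varepsilon,\qquad D=\lceil Cd\log(K/\varepsilon)\rceil.$$
For $K=2$, use $R=1$ and $\lambda_1=1/\varepsilon$ instead.

**Algorithm 1.**

1. Using shared randomness, draw a $D\times n$ matrix $G$ with independent $N(0,1/(Dn))$ entries. Write $Gf$ for its product with $(f(x))_{x\in U}$.
2. For $j=1,\dots,R$, client $k$ computes
$$f_{k,j}\in\arg\min_{f\in\lambda_j\mathcal A}\ \frac12\|f\|_U^2-\frac1{Kn}\sum_{(x,y)\in S_k}yf(x).$$
It then sets $f_k=\frac1R\sum_jf_{k,j}$.
3. Client $k$ sends the point $\Pi_k$ nearest to $Gf_k$ in a fixed $(\sqrt\varepsilon/K)$-net of the radius-6 ball of $\mathbb R^D$.
4. The server takes a smallest $\varepsilon$-cover $\mathcal H_U\subseteq\mathcal H$ under the empirical distribution of $U$. It outputs
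$$\hat h\in\arg\min_{h\in\mathcal H_U}\Big\|\sum_k\Pi_k-Gh\Big\|_2.$$

Step 4 distills the teacher $\sum_kf_k$ from its sketch. The server never receives a client model or a pseudo-label.

## 4. Conclusion

Unlabeled data from the pooled distribution can replace interaction: every VC class is learnable in one round with nearly model-size messages. In the worst case this requires exponentially many samples, and with polynomially many the clients must essentially upload a training set. A one-round guarantee with both short messages and polynomial sample size must therefore restrict the class, the client distributions or the number of clients. Limitations are discussed in Appendix D.

## References

- Andoni, A., Krauthgamer, R., Razenshteyn, I. Sketching and embedding are equivalent for norms. STOC, 2015.
- Balcan, M.-F., Blum, A., Fine, S., Mansour, Y. Distributed learning, communication complexity and privacy. COLT, 2012.
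- Bar-Yossef, Z., Jayram, T. S., Kumar, R., Sivakumar, D. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Behrend, F. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
- Cortes, C., Mohri, M., Suresh, A. T., Zhang, N. A discriminative technique for multiple-source adaptation. ICML, 2021.
- Daumé III, H., Phillips, J., Saha, A., Venkatasubramanian, S. Efficient protocols for distributed classification and optimization. ALT, 2012.
- Dwork, C., Tankala, P. Supersimulators. arXiv:2509.17994, 2025. Incorporated in arXiv:2511.03653.
- Goldwasser, S., Kalai, A. T., Kalai, Y., Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
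- Hoffman, J., Mohri, M., Zhang, N. Algorithms and theory for multiple-source adaptation. NeurIPS, 2018.
- Hosseini, K., Lovett, S., Yaroslavtsev, G. Optimality of linear sketching under modular updates. CCC, 2019.
- Jang, W.-J., Park, H.-S., Lee, S.-H. Provably near-optimal federated ensemble distillation with negligible overhead. ICML, 2025.
- Kanamori, T., Hido, S., Sugiyama, M. A least-squares approach to direct importance estimation. JMLR, 2009.
- Kane, D., Livni, R., Moran, S., Yehudayoff, A. On communication complexity of classification problems. COLT, 2019.
- Lin, T., Kong, L., Stich, S., Jaggi, M. Ensemble distillation for robust model fusion in federated learning. NeurIPS, 2020.
- Mansour, Y., Mohri, M., Rostamizadeh, A. Domain adaptation with multiple sources. NeurIPS, 2008.
- Ruzsa, I., Szemerédi, E. Triple systems with no six points carrying three triangles. Combinatorics (Keszthely), 1978.
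- Talagrand, M. Sharper bounds for Gaussian and empirical processes. Annals of Probability, 1994.
- Trevisan, L., Tulsiani, M., Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

## Appendix A. Proof of Theorem 3.1

For distributions on a finite set, put $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$, $\mathsf h^2\le2\,\mathrm{TV}$ and $\mathsf h^2\le\mathrm{KL}$. We also use that $\mathsf h^2$ is convex and does not increase under a common Markov kernel.

Suppose that $Y_1,\dots,Y_m$ are independent given $O$, and that $\Pi$ has $B$ bits. Then $\sum_i\mathsf I(Y_i;\Pi\mid O)\le B$, and hence
$$\frac1m\sum_i\mathbb E\,\mathsf h^2\big(P_{\Pi\mid O,Y_i},P_{\Pi\mid O}\big)\le\frac Bm.\tag{1}$$

### A.1 Reduction to One Team

Let $Z=\{0,1\}^L$. Let $\mathcal P$ be the group of signed parities $z\mapsto\pm(-1)^{u\cdot z}$, where $u\in\{0,1\}^L$. The domain is
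$$\mathcal X=\{*\}\cup(\mathbb Z_N\times Z),$$
and $\{i\}\times Z$ is called *block $i$*.

A *share* is a function $w:Z\to[0,1]$. A client with shares $(w_i)_{i\in\mathbb Z_N}$ generates an input by drawing $(i,z)$ uniformly. It observes $(i,z)$ with probability $w_i(z)$, and observes $*$ otherwise. If the shares of the $K$ clients sum to the constant $1$ in every block, the pooled marginal is a fixed distribution $p$. It gives mass $1/(KN)$ to each block and is uniform within blocks.

**Lemma A.1.** *Let $T=L+3$. There is a finitely supported distribution $\mu$ on $T$-tuples of shares summing to $1$, depending only on $L$, with the following property.*

*Fix a set $I$ of $m$ blocks and a team of $T$ clients whose shares vanish outside $I$. Each client maps its $n$ observations to $b$ bits, using private randomness. For $i\in I$ and a share $w$, let $P_i(w)$ be the law of the team's messages when its shares are $(w,0,\dots,0)$ in block $i$ and are drawn independently from $\mu$ in the other blocks of $I$. Then, for independent uniform $i\in I$ and $\chi\in\mathcal P$,*
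$$\mathbb E\,\mathrm{TV}\Big(P_i\big(\tfrac{1+\chi}2\big),P_i\big(\tfrac12\big)\Big)\le C\Big(\sqrt{L^{11}b/m}+nL^{7/2}2^{-L/2}\Big).\tag{2}$$

*Proof of Theorem 3.1, assuming Lemma A.1.* Take $L=\lceil C_0\log_2n\rceil$, with $C_0$ large enough that the second term on the right of (2) is at most $1/16$. The assumption on $K$ gives $K\ge2T+1$. Let $N=\lfloor1/(5K\varepsilon)\rfloor$. If $N<2$, the theorem follows from $b\ge1$. Otherwise take $A$ from (F3) and put $m=|A|$.

Draw $u\in\mathbb Z_N$, $s\in A$ and $\chi\in\mathcal P$ independently and uniformly. Set
$$u'=u+2s,\qquad I=u+A,\qquad J=u'-A,\qquad i=u+s=u'-s.$$
By (F3), $I\cap J=\{i\}$. Given $u$, the block $i$ is uniform in $I$. Given $u'$, it is uniform in $J$.

The target hypothesis equals $\chi$ on block $i$. It equals $+1$ at $*$ and on the other blocks of $I$, and $-1$ elsewhere. Let $\mathcal H$ consist of all such hypotheses. Then $|\mathcal H|\le N^22^{L+1}$ and $|\mathcal X|=N2^L+1$, as required.

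Assign the shares as follows.

- A positive team of $T$ clients has shares $(\frac{1+\chi}2,0,\dots,0)$ in block $i$, and independent draws from $\mu$ on $I\setminus\{i\}$.
- A negative team of $T$ clients has shares $(\frac{1-\chi}2,0,\dots,0)$ in block $i$, and independent draws from $\mu$ on $J\setminus\{i\}$.
- One further client has share $1$ outside $I\cup J$.

All other shares are zero. Every resulting instance is realizable and has pooled marginal $p$. In particular, $U$ is independent of the instance. Fix $U$ and the shared randomness.

The positive team sees only the label $+1$. The negative team sees $+1$ at $*$ and $-1$ everywhere else. Each team member's message is therefore a fixed randomized function of its unlabeled observations. Lemma A.1 applies to the positive team given $u$, and to the negative team given $u'$.

Suppose that $m\ge C_1L^{11}b$ for a large constant $C_1$, so that the right side of (2) is at most $1/8$. Given $(u,s,\chi)$, the messages of the two teams and of the remaining clients are independent. The law of the remaining clients' messages does not depend on $\chi$. Replace each team's law by its $P_i(\frac12)$. This changes the joint law by at most $1/4$ in average total variation.

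After the replacement, the server's output is independent of $\chi$. It then misclassifies half of block $i$ in expectation. The actual protocol thus misclassifies at least a quarter of that block in expectation. Its expected error is at least $1/(4KN)>\varepsilon$, a contradiction.

Hence $b>m/(C_1L^{11})$, and (F3) gives the theorem. ∎

The rest of this appendix proves Lemma A.1.

### A.2 The Background Distribution and Its Observers

A *move of rank $t$*, where $1\le t\le T-1$, is a finitely supported law of a pair $(\alpha^0,\alpha^1)$ of $t$-tuples of shares. The two tuples must have the same sum, and this sum must be at most $1$ pointwise. Sections A.4 and A.5 specify a list of $M=O(L^3)$ moves. The list is defined from $L$ alone, without reference to the encoders or to $\mu$.

To sample from $\mu$:

1. Choose a move uniformly from the list, and let $t$ be its rank.
2. Draw $(\alpha^0,\alpha^1)$ from it, and toss a fair coin $\xi\in\{0,1\}$.
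3. Give the shares $\alpha^\xi$ to clients $1,\dots,t$. Give one minus their sum to client $T$, and zero to the others.

The chosen list entry and the pair form the *description* of a block. The share of client $T$ is determined by the description.

Choose a target block $i\in I$ uniformly and fill the other blocks from $\mu$. For $1\le t\le T$, the *observer of rank $t$* sees:

- the target $i$;
- the block indices of all draws made by all team members, including the draws observed as $*$;
- the descriptions of all blocks other than $i$, and the coins of those among them whose rank exceeds $t$;
- the messages of clients $1,\dots,t$.

For a $t$-tuple $\alpha$ placed in block $i$, let $\Psi_t(\alpha)$ be the vector of square roots of the probabilities of this view. Euclidean distances between these vectors are Hellinger distances. Put
$$F_t(w)=\Psi_t(w,0,\dots,0),\qquad\delta^2=\frac{4MTb}m+n^22^{-L}.$$
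For a random vector $V$, write $\|V\|_{L_2}=(\mathbb E\|V\|_2^2)^{1/2}$.

**Lemma A.2.**

(a) *For $t<T$, any $t$-tuples $\alpha,\alpha'$ and any share $w$,*
$$\|\Psi_{t+1}(\alpha,w)-\Psi_{t+1}(\alpha',w)\|_2\le\|\Psi_t(\alpha)-\Psi_t(\alpha')\|_2.$$

(b) *Every listed move of rank $t$ satisfies $\|\Psi_t(\alpha^0)-\Psi_t(\alpha^1)\|_{L_2}\le\delta$.*

(c) *Suppose that the list contains the rank-one move in which both shares equal the constant $\kappa$. If $w$ is a random share whose values $w(z)$ are independent with mean $\kappa$, then $\|F_1(w)-F_1(\kappa)\|_{L_2}\le\delta$.*

*Proof.* (a) The observer of rank $t$ knows the shares of client $t+1$ outside block $i$. In a block of rank at most $t$ they are determined by the description, and in any other block the coin is visible. Given its shares and block indices, that client's message is independent of the rest of the view. The observer can therefore simulate the message, using $w$ in block $i$, and then forget the coins of rank $t+1$. This produces the view of rank $t+1$ by a kernel that does not depend on $\alpha$.

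(b) Fill all $m$ blocks from $\mu$. Let $O$ consist of all block indices, all descriptions and all coins of rank greater than $t$. The coins are independent given $O$. Apply (1) to the coins and the first $t$ messages.

Block $i$ uses the given move with probability $1/M$. Conditional on this event, the average squared distance in (1) is therefore at most $Mtb/m$. On this event the coin of block $i$ is fair given $O$. If $Q_0,Q_1$ are the message laws for its two values and $\bar Q$ is their mean, then
$$\mathsf h^2(Q_0,Q_1)\le4\cdot\tfrac12\big(\mathsf h^2(Q_0,\bar Q)+\mathsf h^2(Q_1,\bar Q)\big).$$
The description of block $i$ is independent of the other blocks and of the block indices. So the average of the left side is exactly $\|\Psi_t(\alpha^0)-\Psi_t(\alpha^1)\|_{L_2}^2$, which is thus at most $4Mtb/m$.

(c) Use the same $O$ with $t=1$. Let $Y_i$ be the outcomes of the draws of client 1 that have block index $i$. These are independent across blocks given $O$. Apply (1) to the first message, and condition on block $i$ using the constant move. This gives
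$$\mathbb E\,\mathsf h^2(P_{\Pi_1\mid O,Y_i},P_{\Pi_1\mid O})\le Mb/m,$$
where $i$ is uniform and $Y_i$ is generated with the share $\kappa$.

Now keep both kernels fixed, but generate $Y_i$ with the random share $w$. If the drawn points of $Z$ are distinct, their acceptance indicators are again independent with mean $\kappa$. Hence the law of $Y_i$ given $O$ changes by at most $n^22^{-L-1}$ in total variation. Since $\mathsf h^2\le2$, the expectation increases by at most $n^22^{-L}$.

For fixed $w$, the message law is the average of $P_{\Pi_1\mid O,Y_i}$ over $Y_i$. Convexity of $\mathsf h^2$ now gives the claim. ∎

Parts (a) and (b) let us translate a pair of shares at the price of one more client.

**Lemma A.3.** *Let $t\le T-2$, and let $(v,v',w,w')$ be random shares with $w-v=w'-v'\ge0$. Suppose that the list contains the two moves of rank $t+1$*
$$\big((v,0,\dots,0,w-v),\ (w,0,\dots,0)\big),\qquad\big((v',0,\dots,0,w'-v'),\ (w',0,\dots,0)\big).$$
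*Then*
$$\|F_{t+1}(w)-F_{t+1}(w')\|_{L_2}\le\|F_t(v)-F_t(v')\|_{L_2}+2\delta.$$

*Proof.* Apply Lemma A.2(b) to both moves. Their first tuples have the same last entry, so Lemma A.2(a) bounds the distance between those tuples. Use the triangle inequality. ∎

Whenever Lemma A.3 is used below, its two moves are put on the list.

### A.3 A Fourier Inequality

Let $\sigma=(\sigma_{Q,r,e})$ be a uniform array of signs. Here $Q$ ranges over a finite set and $r,e\in\{0,1\}$. Fix $\theta\in(0,\frac12]$. Define two perturbations, each acting independently for each $Q$ and independently of $\sigma$.

- **Crossed, $\sigma^\times$.** Choose $r$ uniformly. Flip $\sigma_{Q,r,0}$ and $\sigma_{Q,1-r,1}$ independently, each with probability $\theta$.
- **Parallel, $\sigma^\parallel$.** Choose $r$ uniformly. With probability $\theta-\theta^2$, flip both $\sigma_{Q,r,0}$ and $\sigma_{Q,r,1}$.

**Lemma A.4.** *Every map $\Gamma$ from sign arrays to a Euclidean space satisfies*
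$$\mathbb E\|\Gamma(\sigma)-\Gamma(\sigma^\parallel)\|_2^2\le\mathbb E\|\Gamma(\sigma)-\Gamma(\sigma^\times)\|_2^2.$$

*Proof.* Each perturbation multiplies $\sigma$ by an independent sign array $\tau$. By Parseval's identity, the corresponding expectation is
$$2\sum_W\|\hat\Gamma(W)\|_2^2\Big(1-\mathbb E\prod_{\iota\in W}\tau_\iota\Big),$$
where $W$ ranges over sets of indices. The inner expectation is a product over $Q$. It suffices to show that the factors satisfy $0\le\Lambda^\times\le\Lambda^\parallel$.

Fix $Q$, and let $x_{re}$ indicate whether $(Q,r,e)\in W$. Let $o$ be the number of $r$ with $x_{r0}\ne x_{r1}$. With $\rho=1-2\theta\in[0,1)$ and $0^0=1$,
$$\Lambda^\times=\tfrac12\big(\rho^{x_{00}+x_{11}}+\rho^{x_{10}+x_{01}}\big)\ge0,\qquad\Lambda^\parallel=1-o\,(\theta-\theta^2).$$

- If $o=0$, then $\Lambda^\times\le1=\Lambda^\parallel$.
- If $o=1$, some $x_{re}$ equals $1$. Hence $\Lambda^\times\le(1+\rho)/2=1-\theta\le\Lambda^\parallel$.
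- If $o=2$, exactly two of them equal $1$. Hence $\Lambda^\times\le\max\{\rho,(1+\rho^2)/2\}=1-2\theta+2\theta^2=\Lambda^\parallel$. ∎

### A.4 From Independent Signs to a Parity

Set $\theta_L=\frac12$ and $\theta_{j-1}=\theta_j-\theta_j^2$. Since
$$\frac1{\theta_{j-1}}=\frac1{\theta_j}+\frac1{1-\theta_j}\le\frac1{\theta_j}+2,$$
we have $\theta_0\ge1/(2L+2)$.

A *$j$-cell* is a subcube of $Z$ obtained by fixing the first $j$ coordinates. Let $\mathcal D_j$ be the law of the following random function. Independently on each $j$-cell, it is zero with probability $1-\theta_j$. Otherwise it is the restriction of a uniform member of $\mathcal P$.

**Lemma A.5.** *Let $0<\kappa\le1/(4L+2)$. There are $2L+1$ moves and a random pair of shares $(v,v')$, all depending only on $L$ and $\kappa$, with the following properties. Both shares take values in $[0,(4L+2)\kappa]$, and $v-v'=2\kappa\chi$ with $\chi$ uniform in $\mathcal P$. If the moves are on the list, then*
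$$\|F_{L+1}(v)-F_{L+1}(v')\|_{L_2}\le(2L+2)^{3/2}\delta.$$

*Proof.* For $j=L,\dots,0$ we construct random shares $v_j,v_j'$ with values in $[0,(4(L-j)+2)\kappa]$ such that
$$\frac{v_j-v_j'}{2\kappa}\sim\mathcal D_j,\qquad\|F_{L-j+1}(v_j)-F_{L-j+1}(v_j')\|_{L_2}\le2(L-j+1)\delta.\tag{3}$$

For $j=L$, let all values of $v_L$ and $v_L'$ be independent and uniform in $\{0,2\kappa\}$. Their normalized difference has law $\mathcal D_L$. Put the constant move $\kappa$ on the list. Two applications of Lemma A.2(c) give (3).

Suppose that (3) holds for some $j\ge1$. Every $(j-1)$-cell $Q$ is the union of two $j$-cells $Q_0$ and $Q_1$. Draw independent uniform $\chi_{Q,0},\chi_{Q,1}\in\mathcal P$ for all $Q$. For a sign array $\sigma$, define
$$w(\sigma)=\kappa\Big(4(L-j)+4+\sum_{Q,r,e}\sigma_{Q,r,e}\,\chi_{Q,r}\,\mathbf 1_{Q_e}\Big).$$
Exactly two terms of the sum are nonzero at each point. Therefore
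$$(4(L-j)+2)\kappa\le w(\sigma)\le(4(L-j)+6)\kappa.\tag{4}$$
Take $\sigma$ uniform, and perturb it as in Section A.3 with $\theta=\theta_j$.

The crossed perturbation acts independently on $Q_0$ and $Q_1$, and it uses independent parities there. Hence
$$\frac{w(\sigma)-w(\sigma^\times)}{2\kappa}\sim\mathcal D_j.$$
We may thus couple this pair with $(v_j,v_j')$ so that the two differences coincide. By (4),
$$w(\sigma)-v_j=w(\sigma^\times)-v_j'\ge0.$$
Lemma A.3 then gives
$$\|F_{L-j+2}(w(\sigma))-F_{L-j+2}(w(\sigma^\times))\|_{L_2}\le2(L-j+2)\delta.$$
For each fixed choice of the parities, apply Lemma A.4 to $\Gamma(\sigma)=F_{L-j+2}(w(\sigma))$. The same bound follows with $\sigma^\parallel$ in place of $\sigma^\times$.

Set $v_{j-1}=w(\sigma)$ and $v_{j-1}'=w(\sigma^\parallel)$. Independently on each $Q$, their normalized difference is zero with probability $1-\theta_{j-1}$. Otherwise it equals
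$$\chi_{Q,r}\,\big(\sigma_{Q,r,0}\mathbf 1_{Q_0}+\sigma_{Q,r,1}\mathbf 1_{Q_1}\big).$$
On $Q$, the second factor is $\pm1$ or $\pm(-1)^{z_j}$, and it is independent of the first. The product is therefore the restriction of a uniform member of $\mathcal P$. So the normalized difference has law $\mathcal D_{j-1}$. Together with (4), this completes the induction.

Finally, let $(v,v')$ be $(v_0,v_0')$ conditioned on $v_0\ne v_0'$. This event has probability $\theta_0\ge1/(2L+2)$. Conditioning multiplies the bound in (3) by at most $\sqrt{2L+2}$. ∎

### A.5 Proof of Lemma A.1

For uniform $\chi\in\mathcal P$ and $\gamma\in[0,\frac12]$, let
$$w_\gamma=\tfrac12+\big(\tfrac12-\gamma\big)\chi.$$
This share takes values in $\{\gamma,1-\gamma\}$. We must compare $w_0=\frac{1+\chi}2$ with $w_{1/2}=\frac12$. Put
$$\ell_*=L(2L+1),\qquad\gamma_\ell=\tfrac12\Big(1+\frac1{2L+1}\Big)^{-\ell}\quad(0\le\ell\le\ell_*).$$
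Then $\gamma_0=\frac12$ and $\gamma_{\ell_*}\le2^{-L-1}$.

Fix $1\le\ell\le\ell_*$ and let $\kappa=\gamma_\ell/(4L+2)$. Then $w_{\gamma_\ell}-w_{\gamma_{\ell-1}}=2\kappa\chi$. Take $(v,v')$ from Lemma A.5, coupled so that it uses the same $\chi$. Since $v\le\gamma_\ell\le w_{\gamma_\ell}$, we have
$$w_{\gamma_\ell}-v=w_{\gamma_{\ell-1}}-v'\ge0.$$
Lemma A.3 with $t=L+1=T-2$ gives
$$\|F_{L+2}(w_{\gamma_\ell})-F_{L+2}(w_{\gamma_{\ell-1}})\|_{L_2}\le\big((2L+2)^{3/2}+2\big)\delta.\tag{5}$$

The list of moves is now complete. It has $M=\ell_*(2L+3)=O(L^3)$ entries, all finitely supported and determined by $L$.

The shares $w_0$ and $w_{\gamma_{\ell_*}}$ differ by at most $2^{-L-1}$ pointwise. The observations they generate can be coupled to agree except with probability $n2^{-L-1}$. Hence
$$\|F_{L+2}(w_0)-F_{L+2}(w_{\gamma_{\ell_*}})\|_2^2\le n2^{-L}\le\delta^2.$$
Sum (5) over $\ell$, add this last step, and use Lemma A.2(a) to include client $T$. We obtain
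$$\big\|F_T\big(\tfrac{1+\chi}2\big)-F_T\big(\tfrac12\big)\big\|_{L_2}\le CL^{7/2}\delta.$$
The view of rank $T$ contains $i$ and all the team's messages, so the left side bounds the left side of (2). Since $MT=O(L^4)$, inequality (2) follows. ∎

## Appendix B. Proof of Theorem 3.3

We prove the bound $2\,\mathrm{OPT}+C\varepsilon$ for Algorithm 1. Rescaling $\varepsilon$ then gives the theorem. Norms and inner products without a subscript are those of $L_2(p)$.

With $w_k^*=\frac1K\frac{dp_k}{dp}$, we have $\sum_k|a_k|\le1$ and $a:=\sum_ka_k=\mathbb E_q[y\mid x]$. Consequently, for $h\in\mathcal H$,
$$\sum_k\|a_k\|^2\le1,\qquad\langle a,h\rangle=1-2\,\mathrm{err}(h),\qquad\|a-h\|^2\le4\,\mathrm{err}(h).\tag{6}$$

### B.1 Sampling Error

If $K\ge3$, also define $f_{k,R+1}$ as in step 2, for the analysis only. In this case set $\lambda=\lambda_{R+1}$ and $\eta=\varepsilon/(2K^2(R+1))$. If $K=2$, set $\lambda=1/\varepsilon$ and $\eta=\varepsilon/4$. In both cases let $\zeta=\eta/(4\lambda^2)$.

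The products of two members of $\mathcal H$ form a class of VC dimension $O(d)$. By (F1) and the assumed sample size, with probability at least $1-\varepsilon$ we have
$$|\langle h,h'\rangle_U-\langle h,h'\rangle|\le\zeta,\qquad\Big|\frac1{Kn}\sum_{(x,y)\in S_k}yh(x)-\langle a_k,h\rangle\Big|\le\zeta$$
for all $h,h'\in\mathcal H$ and all $k$. These bounds extend to $\mathcal A$ by linearity. We work on this event.

The minimizers in step 2 exist, because the restriction of $\mathcal A$ to a finite set is a polytope. Their first-order conditions imply
$$\langle a_k-f_{k,j},\ \phi-f_{k,j}\rangle\le2\lambda\zeta+2\lambda^2\zeta\le\eta\qquad(\phi\in\lambda_j\mathcal A).\tag{7}$$
Taking $\phi=0$ shows that $\|f_{k,j}\|\le2$, and hence $\|f_k\|_U\le3$.

Let $f=\sum_kf_k$. Since $f-h\in2K\lambda\mathcal A$, we also have
$$\big|\,\|f-h\|_U^2-\|f-h\|^2\big|\le K^2\eta\le\varepsilon\qquad(h\in\mathcal H).\tag{8}$$

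### B.2 The Teacher

**Lemma B.1.** *For every $h\in\mathcal H$,*
$$|\langle a-f,h\rangle|\le\varepsilon\qquad\text{and}\qquad\|f-h\|^2\le32\,\mathrm{err}(h)+16\varepsilon.$$

*Proof.* Write $\rho=\|a-h\|$. We repeatedly use that $x^2\le ux+v$ implies $x^2\le u^2+2v$.

*Case $K=2$.* Taking $\phi=\pm\lambda h$ in (7) gives
$$\lambda|\langle a_k-f_k,h\rangle|\le\langle a_k-f_k,f_k\rangle+\eta\le\tfrac14\|a_k\|^2+\eta.$$
Summing over $k$ proves the first claim. Next take $\phi=-f_2$ for client 1 and $\phi=-f_1$ for client 2. Adding the two inequalities gives $\langle a-f,f\rangle\ge-2\eta$. Therefore
$$\|f-h\|^2=\langle a-h,f-h\rangle-\langle a-f,f-h\rangle\le\rho\|f-h\|+2\varepsilon.$$
The second claim follows from (6).

*Case $K\ge3$.* Put $f_{k,0}=0$ and $g_j=\sum_kf_{k,j}$. Define
$$e_j=\sum_k\big(\|a_k-f_{k,j-1}\|^2-\|a_k-f_{k,j}\|^2+2\eta\big).$$
Telescoping and (6) give $\sum_{j=1}^{R+1}e_j\le2$.

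If $\phi\in\frac12\lambda_j\mathcal A$, then $f_{k,j-1}+\phi\in\lambda_j\mathcal A$. Applying (7) to this function and expanding squares gives
$$2\langle a_k-f_{k,j},\phi\rangle+\|f_{k,j}-f_{k,j-1}\|^2\le\|a_k-f_{k,j-1}\|^2-\|a_k-f_{k,j}\|^2+2\eta.$$
Sum over $k$, and use the symmetry of $\mathcal A$ and Cauchy–Schwarz. For all such $\phi$ we obtain
$$2|\langle a-g_j,\phi\rangle|\le e_j,\qquad\|g_j-g_{j-1}\|^2\le Ke_j.\tag{9}$$
In particular $0\le e_j\le2$. Taking $\phi=\lambda_jh/2$ and averaging over $j\le R$ proves the first claim.

For the second claim, let $\Delta_j=g_j-h$ and $V_j=\sum_{i\le j}\Delta_i$, with $V_0=0$. Both $\Delta_j$ and $V_j$ lie in $2K\lambda_j\mathcal A=\frac12\lambda_{j+1}\mathcal A$. Write
$$\Delta_j=(a-h)-(a-g_{j+1})-(g_{j+1}-g_j)$$
and take the inner product with $\Delta_j$. By (9),
$$\|\Delta_j\|^2\le\big(\rho+\sqrt{Ke_{j+1}}\big)\|\Delta_j\|+\tfrac12e_{j+1},$$
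so $\|\Delta_j\|^2\le2\rho^2+3Ke_{j+1}$.

Similarly, (9) gives $2\langle\Delta_j,V_{j-1}\rangle\le2\rho\|V_{j-1}\|+e_j$. Thus
$$\|V_j\|^2-\|V_{j-1}\|^2\le2\rho\|V_{j-1}\|+e_j+2\rho^2+3Ke_{j+1}.$$
Let $V^*=\max_{j\le R}\|V_j\|$. Summation yields $(V^*)^2\le2R\rho V^*+2R\rho^2+8K$, and hence $(V^*)^2\le8R^2\rho^2+16K$. Since $f-h=V_R/R$ and $R^2\ge K/\varepsilon$, the claim follows from (6). ∎

### B.3 Distillation from the Sketch

By (F1), $|\mathcal H_U|\le(C/\varepsilon)^d$. On the event of Section B.1, the cover contains some $h^\circ$ with $\mathrm{err}(h^\circ)\le\mathrm{OPT}+3\varepsilon$.

The matrix $G$ is independent of the vectors $f_k$ and $f-h$, for $h\in\mathcal H_U$. By (F2), with probability at least $1-\varepsilon$ it preserves all their $\|\cdot\|_U$ norms within a factor $1\pm\frac1{100}$. In particular $\|Gf_k\|_2\le6$ for every $k$, so $\|\sum_k\Pi_k-Gf\|_2\le\sqrt\varepsilon$. The definition of $\hat h$ then gives
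$$0.99\,\|f-\hat h\|_U\le1.01\,\|f-h^\circ\|_U+2\sqrt\varepsilon.$$
Squaring and using (8), we get
$$\|f-\hat h\|^2-\|f-h^\circ\|^2\le\tfrac18\|f-h^\circ\|^2+C\varepsilon.$$

The left side equals $2\langle f,h^\circ-\hat h\rangle$. By Lemma B.1 and (6), it is at least $4\,\mathrm{err}(\hat h)-4\,\mathrm{err}(h^\circ)-4\varepsilon$. By Lemma B.1, the right side is at most $4\,\mathrm{err}(h^\circ)+C\varepsilon$. Hence $\mathrm{err}(\hat h)\le2\,\mathrm{OPT}+C\varepsilon$. The two failure events add at most $2\varepsilon$ to the expected error.

Finally, the net in step 3 can be chosen with at most $(1+12K/\sqrt\varepsilon)^D$ points. Therefore $b=O(d\log^2(K/\varepsilon))$. ∎

## Appendix C. Proofs of Propositions 3.2 and 3.5

*Proof of Proposition 3.2.* Let $h^*$ be the target. Client $k$ picks $h_k\in\mathcal H$ consistent with $S_k$ and starts with the region $E_k=\mathcal X$. While some $h'\in\mathcal H$ consistent with $S_k$ disagrees with $h_k$ on more than $\varepsilon n/K$ points of $U\cap E_k$, the client removes $\{h'\ne h_k\}$ from $E_k$.

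There are at most $K/\varepsilon$ removals. The client sends the restrictions to $U$ of all hypotheses it used. By Sauer's lemma, each takes $O(d\log n)$ bits.

At termination, $E_k$ contains every input of $S_k$. Also, $h_k$ disagrees with $h^*$ on at most $\varepsilon n/K$ points of $U\cap E_k$. The regions and their union belong to classes of VC dimension $\mathrm{poly}(d,K,1/\varepsilon)$. By (F1), a polynomial $n$ ensures the following with probability at least $1-\varepsilon$:

- $p_k(E_k)\ge1-\varepsilon$ for all $k$;
- $\bigcup_kE_k$ contains all but $2\varepsilon n$ points of $U$;
- disagreement rates between members of $\mathcal H$ on $U$ are within $\varepsilon$ of their values under $p$.

The server labels each point of $U$ by $h_k$ for some $k$ whose region contains it, and arbitrarily if there is none. At most $3\varepsilon n$ labels are wrong. A hypothesis that best fits these labels disagrees with $h^*$ on at most $6\varepsilon n$ points of $U$, so its error is at most $7\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

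*Proof of Proposition 3.5.* Let $N=\lfloor1/(13\varepsilon)\rfloor$. We may assume $N\ge2$. Use the domain, the class and the random sets $I,J$ of Section A.1 with $L=0$. Each block is then a single point, and $\chi$ is a fair sign.

Client 1 has independent uniform shares in $\{0,1\}$ on $I\setminus\{i\}$, and share $(1+\chi)/2$ at $i$. Client 2 has independent uniform shares in $\{0,1\}$ on $J\setminus\{i\}$, and share $(1-\chi)/2$ at $i$. Client 3 has share $1$ everywhere except at $i$. All other shares are zero.

The total share of each block is $1$ or $2$. Hence $g/2\le p\le2g$, where $g$ gives mass $1/(3N)$ to each block and mass $2/3$ to $*$.

Given $u$, the $m$ shares of client 1 on $I$ are independent fair bits, and they are independent of $i$. By (1), conditioning on the $i$-th bit changes the law of its message by at most $\sqrt{b/m}$ in average total variation. The same holds for client 2 given $u'$.

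If $m\ge64b$, the argument of Section A.1 shows that the server errs at $i$ with probability at least $1/4$. Its expected error is then at least $1/(12N)>\varepsilon$. Therefore $b>m/64$, and (F3) gives the claim. ∎

## Appendix D. Limitation

Theorem 3.1 uses at least $C\log n$ clients. We do not know whether a fixed number $K\ge3$ of clients can combine short messages with polynomially many samples, as two clients can. Corollary 3.4 shows that the required sample size is exponential in a power of $1/\varepsilon$, but it does not identify that power. The lower bound concerns one round and worst-case instances, so it does not conflict with the multi-round experiments of Jang et al. Algorithm 1 treats the unlabeled dataset as public, and we make no claim about its running time.
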